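# Beyond Half Spaces: The Long-Run Cost of Herding with Precise Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does society lose when observational learning fails? I study sequential learning about a state in $\mathbb R^d$ with two actions, a smooth and nondegenerate payoff difference, and a positive continuous prior density with a mild tail bound. Signals have additive noise with density proportional to $\exp(-|x/\sigma|^p/p)$, where $p>1$. As $\sigma\to0$, an isolated agent's loss is of order $\sigma^2$. Unless the indifference surface is a hyperplane, the worst long-run loss across networks with expanding observations is of exact order $\sigma^{2p}$. I also compute the leading constant of the cascade-utility bound of Kartik, Lee, Liu, and Rappoport (2024). It is an integral over the indifference surface, governed by the radii of the largest balls that touch the surface from each side. With normal noise and $d\ge2$, the complete network has a long-run loss of order $\sigma^4$ in rotationally symmetric problems in which one action is optimal on a ball.

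**Keywords:** social learning; cascade utility; excludability; location-shift information; multidimensional states.

## 1. Introduction

In the model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), agents with common preferences act in turn, each seeing a private signal and some earlier actions. Kartik, Lee, Liu, and Rappoport (2024), henceforth KLLR, show that with many states, learning depends on how preferences fit with information. For a multidimensional state observed with thin-tailed additive noise, they obtain learning under *intermediate preferences*: the states in which one action beats another form a half space.

That condition is fragile. Suppose a product has two attributes, and is worth buying when their harmonic mean exceeds a threshold. Every consumer wants more of both, but the set of states in which she should buy has a curved boundary. Bounded acceptance regions, which arise when a product must be close to an ideal specification, violate the condition too.

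This paper asks what such departures cost. Does society do only a constant factor better than an isolated agent? Is its loss exponentially small in the precision of signals? And which features of preferences determine the answer?

**A power law.** I consider two actions, a smooth indifference surface, and noise of scale $\sigma$ with tail exponent $p>1$; normal noise has $p=2$. Assumption 1 below gives the regularity conditions. An isolated agent loses an amount of order $\sigma^2$ relative to full information. Theorems 1 and 2 show that the worst long-run loss across networks with expanding observations is zero if the indifference surface is a hyperplane, and otherwise is of exact order $\sigma^{2p}$ as $\sigma\to0$. In the worst case, then, social learning raises the individual's loss to the power $p$. With normal noise, an infinite society is guaranteed to be worth on the order of $\sigma^{-2}$ pooled signals, and no more can be guaranteed.

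The lower bound uses a particular deterministic network. Theorem 3 obtains the same order on the complete network, for normal noise and rotationally symmetric problems in dimension $d\ge2$ in which one action is optimal on a ball.

**The geometry.** KLLR bound long-run welfare from below by *cascade utility*, the lowest utility consistent with beliefs at which private signals are worthless. Theorem 1 finds its exact leading term. Suppose the region in which buying is optimal is convex, and let $R(y)$ be the radius of the largest ball inside it that touches the boundary at $y$. Cascade utility is then, to leading order, the utility from wrongly rejecting the product on a band of thickness
$$\sigma^p/R(y)^{p-1}$$
inside the boundary. The reason is that evidence against rejecting near $y$ comes from signals deep inside the region. Deeper signals are stronger, but only up to depth $R(y)$. Past that depth, a signal is better explained by bad states on another side of the region.

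**Methodology.** I rewrite cascade utility as the value of a linear program. After rescaling, the program splits into one-dimensional problems, one for each point of the indifference surface. This gives an upper bound on equilibrium losses. A lower bound needs a dynamic argument, because equilibrium beliefs need not approach the beliefs that solve the program. I show that a herd that survives just on the correct side of the surface also survives just on the wrong side.

**Related literature.** KLLR is the closest paper, and their Theorem 3 is the one result on social learning that I use without proof. It builds on the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu, Dahleh, Lobel, and Ozdaglar (2011), and extends a two-state bound of Lobel and Sadler (2015). KLLR's Proposition SA.2 bounds the loss when their sufficient condition for learning, excludability, holds approximately. That bound is for finitely many states, grows with their number, and has no matching lower bound.

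Smith and Sørensen (2000) and Arieli and Mueller-Frank (2021) give conditions for learning on the complete network. Chen (2026) gives conditions for herding with multiple states. He also shows that society can learn from generic priors outside a region of inefficient cascade beliefs, even when that region has nonempty interior. So the existence of such beliefs does not by itself imply a loss at a given prior. These papers concern whether learning obtains. Hann-Caruthers, Martynov, and Tamuz (2018) and Rosenberg and Vieille (2019) study its speed when it does. I know of no earlier work that finds the order of the permanent loss with a continuous state, or relates it to the shape of preferences.

## 2. Model

A state $\omega\in\mathbb R^d$, $d\ge1$, is drawn from a prior density $\mu_0$. Agents $n=1,2,\dots$ choose in sequence. Agent $n$ takes an action $a_n\in\{0,1\}$ and receives $a_nv(\omega)$.

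**Information.** Agent $n$ observes a signal $s_n$. Given the state, signals are independent with density $g(s-\omega)$, where
$$g(x)=\frac1{Z}\exp\left(-\frac{|x|^p}{p\varepsilon}\right),\qquad \varepsilon:=\sigma^p .$$
Here $|\cdot|$ is the Euclidean norm, $Z$ is a normalizing constant, and $p>1$ is fixed. This is subexponential location-shift information in KLLR's sense.

The agent also observes a neighborhood $B_n\subseteq\{1,\dots,n-1\}$ and the action of each of its members. Neighborhoods are drawn from commonly known distributions, independently of each other, the state, and the signals. The network has *expanding observations* if $\Pr(B_n\subseteq\{1,\dots,K\})\to0$ for every $K$. Equilibrium means Bayes Nash equilibrium.

**Preferences.** Write $\Omega_+:=\{v>0\}$ and $\Omega_-:=\{v<0\}$, and call $\Gamma:=\{v=0\}$ the *indifference surface*. The following is maintained throughout.

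**Assumption 1.** The function $v$ is $C^2$, and it and its first two derivatives are bounded. The set $\Gamma$ is nonempty and $\inf_\Gamma|\nabla v|>0$. The density $\mu_0$ is positive and continuous, and $(1+|\omega|)^{d+1}\mu_0(\omega)$ is bounded.

The surface need not be bounded or connected. Integrals over it use surface measure, which is counting measure if $d=1$.

For $y\in\Gamma$, let $\nu(y):=\nabla v(y)/|\nabla v(y)|$. With $B(x,\rho)$ denoting an open ball, the *inscribed radii* at $y$ are
$$R_\pm(y):=\sup\{\rho: B(y\pm\rho\nu(y),\rho)\subseteq\Omega_\pm\}\in(0,\infty].$$
If both are infinite at some point, then $\Gamma$ is a hyperplane. That is the case of intermediate preferences.

**Losses.** Let $w:=v\mu_0$, with positive and negative parts $w_+$ and $w_-$. Full-information utility is $\int w_+$, and agent $n$'s *loss* is
$$\ell_n:=\int w_+-\mathbb E[a_nv(\omega)].$$
The *worst long-run loss* $W(\sigma)$ is the supremum of $\limsup_n\ell_n$ over all networks with expanding observations and all their equilibria.

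A belief is *stationary* if a single action is optimal at that belief and after almost every signal. Cascade utility is the infimum of expected utility over distributions of stationary beliefs that average to the prior. Define the *cascade loss* $L(\sigma)$ as full-information utility minus cascade utility.

KLLR's Theorem 3 says that, under expanding observations, the lower limit of agents' expected utilities in any equilibrium is at least cascade utility. Their Appendix A proves this for sigma-compact Polish state spaces, bounded and pointwise equicontinuous utilities admitting optimal actions, and signal distributions that are continuous in total variation. These conditions hold here, so
$$W(\sigma)\le L(\sigma).\tag{1}$$

## 3. The Cascade Loss

### 3.1. A Linear Program

A *rule* $\pi:\mathbb R^d\to[0,1]$ specifies the probability of action 1 in each state. Its *loss profile* is $\psi:=(1-\pi)w_++\pi w_-$, and its loss is $\int\psi$. The loss profiles are exactly the measurable functions with $0\le\psi\le|w|$. Writing $*$ for convolution, define
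$$I(\psi):=\int\Big[(\psi*g-w_+*g)_++(\psi*g-w_-*g)_+\Big]\,ds .$$

**Lemma 1.** *An optimizing agent who observes her own signal and a single action, generated by a rule with loss profile $\psi$, has loss $\int\psi-I(\psi)$. Moreover,*
$$L(\sigma)=\sup\left\{\int\psi:\ 0\le\psi\le|w|,\quad \psi*g\le\min\{w_+*g,\ w_-*g\}\right\}.\tag{2}$$

For comparison, an isolated agent's loss is $\ell_1=\int\min\{w_+*g,w_-*g\}$, which is of order $\sigma^2$ (see Appendix A). Program (2) asks how much of the area under this minimum can be filled by a mixture of noise densities. The minimum has a sharp ridge near $\Gamma$, and little mass fits under its sides.

### 3.2. Precise Signals

Fix $y\in\Gamma$ and consider the states $y+\varepsilon\tau\nu(y)$, $\tau\in\mathbb R$. The cost of a mistake at such a state is approximately proportional to $|\tau|$. The likelihood of the signal $y+\rho\nu(y)$ is approximately proportional to $e^{\theta\tau}$, with $\theta=\rho^{p-1}$. At that signal, the states in $\Omega_-$ have total weight $\int_{-\infty}^0|\tau|e^{\theta\tau}d\tau=\theta^{-2}$. The signal constrains mistakes near $y$ only if $y$ is its nearest point on $\Gamma$, which requires $\rho\le R_+(y)$.

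This suggests a one-dimensional problem. For $\alpha,\beta\in(0,\infty]$, call a measurable $q:\mathbb R\to[0,1]$ *admissible for $(\alpha,\beta)$* if
$$\int|\tau|q(\tau)e^{\theta\tau}d\tau\le\theta^{-2}\qquad\text{for all }\theta\in(-\beta,\alpha)\setminus\{0\}.$$
Let $\Lambda(\alpha,\beta)$ be the supremum of $\int|\tau|q(\tau)d\tau$ over admissible $q$.

**Lemma 2.** *The function $\Lambda$ is nonincreasing and homogeneous of degree $-2$, and*
$$\tfrac12\max\{\alpha^{-2},\beta^{-2}\}\le\Lambda(\alpha,\beta)\le\tfrac12(\alpha^{-2}+\beta^{-2}).$$

**Theorem 1.** *Under Assumption 1, for every $p>1$,*
$$\lim_{\sigma\to0}\frac{L(\sigma)}{\sigma^{2p}}=\int_\Gamma\mu_0(y)\,|\nabla v(y)|\;\Lambda\big(R_+(y)^{p-1},R_-(y)^{p-1}\big)\,dy .$$
*The limit is finite, and it is positive unless $\Gamma$ is a hyperplane. If $\Gamma$ is a hyperplane, then $L(\sigma)=0$ for every $\sigma$.*

If $\Omega_+$ is convex, then $R_-\equiv\infty$, the bounds in Lemma 2 coincide, and
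$$L(\sigma)=\frac{\sigma^{2p}}2\int_\Gamma\frac{\mu_0(y)|\nabla v(y)|}{R_+(y)^{2(p-1)}}\,dy+o(\sigma^{2p}).\tag{3}$$
This is the loss from the band described in the introduction.

**Example 1.** Let $v(\omega)=\tanh(-\log(e^{-\omega_1}+e^{-\omega_2}))$, with a normal prior on $\mathbb R^2$. Buying is optimal when the harmonic mean of the attributes $e^{\omega_1}$ and $e^{\omega_2}$ exceeds 2. Assumption 1 holds, and $\Omega_+$ is convex but not a half plane. So (3) has a positive leading term, although $v$ is strictly increasing in each coordinate.

Local curvature does not determine the loss. If $\Omega_+$ is a slab of width $2R$, then $\Gamma$ has no curvature, but (3) holds with $R_+\equiv R$.

The upper bound on the order extends to more actions.

**Corollary 1.** *Consider finitely many actions with bounded continuous utilities, with the prior and signals as above. Suppose each difference between two actions' utilities either satisfies Assumption 1 or never changes sign. Then $W(\sigma)=O(\sigma^{2p})$.*

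## 4. Equilibrium Losses

Inequality (1) leaves open that every network does much better than the cascade bound. This section shows that the order of the bound is attained.

### 4.1. General Indifference Surfaces

Let $\mathcal N_m$ be the deterministic network with
$$B_n=\{n-1\}\ \text{ for }2\le n\le m,\qquad B_n=\{m,\dots,n-1\}\ \text{ for }n>m.$$
Agents see only their immediate predecessor until a public record opens at date $m$. This network has expanding observations.

**Theorem 2.** *Suppose Assumption 1 holds, $p>1$, and $\Gamma$ is not a hyperplane. There is $c>0$ such that, for every small enough $\sigma$, some network $\mathcal N_m$ has $\ell_n\ge c\sigma^{2p}$ for all $n$ in every equilibrium. Consequently,*
$$0<\liminf_{\sigma\to0}\frac{W(\sigma)}{\sigma^{2p}}\le\limsup_{\sigma\to0}\frac{W(\sigma)}{\sigma^{2p}}<\infty .$$

The proof takes $\log m$ of order $1/\varepsilon$. This is long enough for the loss to fall to order $\varepsilon^2$. It is also short enough that, with high probability, all signals so far lie within a fixed distance of the state. Such signals have bounded likelihood ratios between states that are $O(\varepsilon)$ apart, so agent $m$ often errs in a band of width $\varepsilon$.

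Once the record opens, a herd on her action is likely to survive at most states in which it is correct. Any signal that would overturn it inside the band has at least comparable likelihood in one of finitely many such states. So the herd also survives inside the band, with probability bounded away from zero.

*Remark 1.* One network serves for all small $\sigma$ and all the primitives covered by Theorem 2. Take an infinite line of agents. Attach to each an infinite branch whose members observe her and all earlier members of that branch, and number the agents so that everyone observes only predecessors. Observations expand, because each agent is the most recent neighbor of at most two others. The network contains a copy of every $\mathcal N_m$, so $\limsup_n\ell_n\ge c\sigma^{2p}$.

### 4.2. The Complete Network

In $\mathcal N_m$ the early history is lost. The next result shows that keeping it need not improve the order.

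**Theorem 3.** *Suppose Assumption 1 holds, $p=2$, $d\ge2$, both $v$ and $\mu_0$ depend only on $|\omega|$, and $\Omega_+=B(0,R)$. There are $c,C>0$ such that, for every small enough $\sigma$ and every equilibrium on the complete network,*
$$c\sigma^4\le\inf_n\ell_n\le\limsup_n\ell_n\le C\sigma^4 .$$

In this environment the signal most favorable to action 1 is $s=0$. The proof shows that this signal leads to action 1 after every history. Hence no history gives much more evidence against action 1 than a single signal at the center can undo. That is too little evidence to separate states within $O(\sigma^2)$ of the sphere.

## 5. Concluding Remarks

Within the class of problems studied here, preferences determine whether a permanent loss is possible, and the tail of the noise determines its order. Three limits of the analysis deserve mention.

First, Theorem 1 gives the exact constant for the cascade loss. For $W(\sigma)$ I have established the exact order and an upper bound on the constant. I do not claim that any network attains that constant.

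Second, the lower bound for the complete network uses symmetry. Without it, the history can reveal where along $\Gamma$ the state lies, which may rule out the competing states that determine the inscribed radius. I do not know whether this can improve the order.

Lastly, the noise is rotationally symmetric. For normal noise this is no restriction in Theorems 1 and 2. A change of coordinates handles any covariance matrix $\sigma^2\Sigma$ with $\Sigma$ positive definite, and replaces inscribed balls by ellipsoids.

# Appendices

Appendix A collects preliminary results. Appendix B proves Theorem 1 and Corollary 1, and Appendix C proves Theorems 2 and 3.

Estimates are for sufficiently small $\sigma$. The letters $c$ and $C$ denote positive constants that can change between occurrences. They never depend on $\sigma$, the agent, or the equilibrium.

## A. Preliminaries

### A.1. Geometry

Let $\delta$ be the signed distance to $\Gamma$, positive on $\Omega_+$. It is 1-Lipschitz, and $|v|\le C|\delta|$. By Taylor's theorem and Assumption 1, we can fix $r>0$ such that $R_\pm\ge2r$ on $\Gamma$ and $|v|\ge c|\delta|$ on $\{|\delta|\le r\}$.

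Then $\delta(y+t\nu(y))=t$ for $|t|\le2r$, and $(y,t)\mapsto y+t\nu(y)$ parametrizes the tube $\{|\delta|<2r\}$. Principal curvatures are at most $1/(2r)$ in absolute value. So the Jacobian is bounded above and away from zero for $|t|\le r$, and tends uniformly to 1 as $t\to0$.

Comparing areas with volumes in the tube gives two facts. The function $(1+|y|)^{-d-1}$ is integrable on $\Gamma$, and $\Gamma\cap B(x,\rho)$ has area at most $C\rho^{d-1}$ for $\rho\le r$. In particular, $\gamma:=\mu_0|\nabla v|$ is integrable on $\Gamma$. Integrating separately inside and outside the tube gives
$$\int|w|\,e^{-|\delta|/t}\,d\omega\le Ct^2\qquad\text{for all }t>0.\tag{4}$$

This also shows that $\ell_1$ has order $\sigma^2$. Acting on the sign of $\delta(s)$ errs with probability at most $Ce^{-|\delta(\omega)|/\sigma}$, which gives the upper bound. For the lower bound, both $w_+*g$ and $w_-*g$ are at least $c\sigma$ within distance $\sigma$ of a fixed compact piece of $\Gamma$.

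The functions $k_\pm:=1/R_\pm$ are continuous. To see this for $k_+$, note that
$$k_+(y)=\max\left\{0,\ \sup_{z\in\Gamma\setminus\{y\}}\frac{2\nu(y)\cdot(z-y)}{|z-y|^2}\right\},$$
which gives lower semicontinuity. Let $\mathrm{II}_y(x):=-x^\top D^2v(y)x/|\nabla v(y)|$. Taylor's theorem gives
$$2\nu(y')\cdot(z-y')=\mathrm{II}_y(z-y')+o(|z-y'|^2)\qquad\text{as }y',z\to y\text{ in }\Gamma.\tag{5}$$
Taking $y'=y$ shows that $\mathrm{II}_y(\xi)\le k_+(y)|\xi|^2$ for tangent vectors $\xi$.

Now let $y_j\to y$ and $z_j\ne y_j$ in $\Gamma$. Along a subsequence, $z_j$ diverges, converges to a point other than $y$, or converges to $y$. In each case, using (5) in the last, the quotient at $(y_j,z_j)$ has upper limit at most $k_+(y)$. This gives upper semicontinuity.

### A.2. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We have $\pi w=w_+-\psi$ and $(1-\pi)w=\psi-w_-$. Copying the observed action yields loss $\int\psi$. At signal $s$, switching away from action 1 gains $-(\pi w)*g(s)$, and switching away from action 0 gains $((1-\pi)w)*g(s)$. Integrating the positive parts proves the first statement.

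For the second, I pool beliefs by action, as is standard in information design (Bergemann and Morris, 2016). Take a distribution of stationary beliefs that averages to the prior. Assign action 1 to a belief $\mu$ if $(v\mu)*g\ge0$ everywhere, and action 0 otherwise. In the latter case, stationarity and continuity in $s$ give $(v\mu)*g\le0$ everywhere.

The integral of the beliefs assigned action 1 is a measure dominated by the prior, so it has a density $\pi\mu_0$ for some rule $\pi$. Expected utility is $\int\pi w$, and
$$(\pi w)*g\ge0\ge((1-\pi)w)*g.$$
These are the constraints in (2). Conversely, if a rule satisfies them, then each action it recommends induces a belief at which that action is optimal after every signal. ∎

**Proof of Lemma 2.** Monotonicity is immediate, and homogeneity follows by rescaling $\tau$. Note that $\int_0^{1/\theta}\tau e^{\theta\tau}d\tau=\theta^{-2}$ for $\theta>0$, and $\int_0^\infty\tau e^{\theta\tau}d\tau=\theta^{-2}$ for $\theta<0$. So $\mathbf 1_{[0,1/\alpha]}$ is admissible, with value $1/(2\alpha^2)$. Likewise, $\mathbf 1_{[-1/\beta,0]}$ is admissible.

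For the upper bound, let $q$ be admissible and $\theta\in(0,\alpha)$. For $\tau>0$ we have $(q-\mathbf 1_{[0,1/\theta]})(\tau)\,(e^{\theta\tau}-e)\ge0$. Multiplying by $\tau$ and integrating gives $\int_0^\infty\tau q\le1/(2\theta^2)$. Let $\theta\uparrow\alpha$, and treat $\tau<0$ symmetrically. ∎

### A.3. Mistakes Concentrate near the Surface

**Lemma 3.** *Every loss profile $\psi$ satisfies*
$$\int\psi\,\exp\big(c\min\{|\delta|,r\}/\varepsilon\big)\,d\omega\le C\varepsilon^2+e^{C/\varepsilon}I(\psi).$$

**Proof.** Let $T:=\{\delta\ge r\}$ and $h(\omega):=\int_Tg(s-\omega)ds$. Put
$$\kappa:=Z^{-1}\varepsilon^{(d+1)/2}e^{-r^p/(p\varepsilon)}.$$
As $Z$ is proportional to $\sigma^d$, we have $\kappa\ge e^{-C/\varepsilon}$. I claim that
$$h\ge c\kappa\,e^{c\min\{\delta,r\}/\varepsilon}\ \text{ on }\Omega_+,\qquad h\le C\kappa\,e^{-c|\delta|/\varepsilon}\ \text{ on }\Omega_-.\tag{6}$$

For the first bound, let $\omega=y+t\nu$, where $\nu=\nu(y)$ and $0\le t\le r/2$. The set $T$ contains the closed ball of radius $r$ around $y+2r\nu$. Hence it contains all points
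$$y+(r+b)\nu+x,\qquad \varepsilon\le b\le2\varepsilon,\quad x\perp\nu,\quad |x|^2\le r\varepsilon.$$
These points fill a volume $c\varepsilon^{(d+1)/2}$ and lie within $r-t+3\varepsilon$ of $\omega$, which gives the bound.

If instead $\delta(\omega)\ge r/2$, then $T$ contains a ball of radius $r/8$ that lies within $3r/4$ of $\omega$. Its center is $\omega$ if $\delta(\omega)\ge9r/8$, and otherwise is the point at depth $9r/8$ on the normal through $\omega$. Thus $h(\omega)\ge c\kappa e^{c/\varepsilon}$.

For the second bound, let $\delta(\omega)=-t<0$ and write $s\in T$ as $\omega+\rho\xi$ with $|\xi|=1$. Then $\rho\ge r+t$. If $t\le r$, write $\omega=y-t\nu$ and $b=2r-t$. Since $\delta(y-2r\nu)=-2r$,
$$3r\le|b\nu+\rho\xi|\le b+\rho-\frac{b\rho}{b+\rho}(1-\xi\cdot\nu).$$
As $b,\rho\ge r$, this yields $\rho\ge r+t+r|\xi-\nu|^2/4$. For any $\rho_0\ge r$,
$$\int_{\rho_0}^\infty\rho^{d-1}e^{-\rho^p/(p\varepsilon)}d\rho\le C\varepsilon\,e^{-r^p/(p\varepsilon)}e^{-c(\rho_0-r)/\varepsilon}.$$
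For $t\le r$, integrating over $\xi$ supplies the further factor $C\varepsilon^{(d-1)/2}$. For $t>r$, that factor is obtained by reducing $c$ in $e^{-ct/\varepsilon}$. This proves (6).

By (4) and (6),
$$\int\psi h=\int_T\psi*g\le\int w_-h+I(\psi)\le C\kappa\varepsilon^2+I(\psi).$$
Dividing by $\kappa$ bounds the lemma's integral over $\Omega_+$. The argument for $\Omega_-$ is symmetric. ∎

## B. The Cascade Loss

Let $\mathcal L$ denote the integral in Theorem 1. It is finite by Lemma 2, since $R_\pm\ge2r$ and $\gamma$ is integrable. If $\Gamma$ is not a hyperplane, at least one radius is finite at every point, so $\mathcal L>0$.

If $\Gamma$ is a hyperplane, then $\delta$ is affine. Integrate the constraint $\psi*g\le w_-*g$ against $e^{t\delta(s)}$, $t>0$. The exponential moment of $g$ is finite and cancels, leaving
$$\int\psi e^{t\delta}\le\int w_-e^{t\delta}\le\int w_-.$$
Letting $t\to\infty$ gives $\psi=0$ almost everywhere on $\Omega_+$. The same holds on $\Omega_-$, so $L(\sigma)=0$.

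It remains to show that $L(\sigma)/\varepsilon^2\to\mathcal L$.

### B.1. The Upper Bound

*Step 1: Rescaling.* Take a sequence $\sigma\to0$ and profiles $\psi_\sigma$, feasible in (2), with $\varepsilon^{-2}\int\psi_\sigma\to\limsup L(\sigma)/\varepsilon^2$. Set
$$q_\sigma(y,\tau):=(\psi_\sigma/|w|)(y+\varepsilon\tau\nu(y))$$
for $0<\varepsilon|\tau|\le r$, and $q_\sigma:=0$ otherwise. Along a subsequence, $q_\sigma$ converges weak-$*$ in $L^\infty(\Gamma\times\mathbb R)$ to some $q$ with values in $[0,1]$.

In the coordinates $(y,\tau)$, the density of $\varepsilon^{-2}|w|\,d\omega$ converges to $\gamma(y)|\tau|$. By dominated convergence, it does so in $L^1(\Gamma\times[-M,M])$ for every $M$. By Lemma 3, the region $|\delta|>M\varepsilon$ contributes at most $Ce^{-cM}$ to $\varepsilon^{-2}\int\psi_\sigma$. Hence
$$\varepsilon^{-2}\int\psi_\sigma\to\int_\Gamma\gamma(y)\int|\tau|q(y,\tau)\,d\tau\,dy .$$
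So it suffices to show that $q(y,\cdot)$ is admissible for $(R_+(y)^{p-1},R_-(y)^{p-1})$ at almost every $y$.

*Step 2: A test function.* Fix $\rho>0$ and put $\theta:=\rho^{p-1}$. Let $\chi\ge0$ be continuous on $\Gamma$, with compact support in the open set $\{R_+>\rho\}$. Define
$$h_\sigma(\omega):=\varepsilon^{-(d-1)/2}\int_\Gamma\chi(z)\exp\left(\frac{\rho^p-|z+\rho\nu(z)-\omega|^p}{p\varepsilon}\right)dz .$$
This is a nonnegative mixture of the functions $g(s-\cdot)$, so feasibility implies
$$\int\psi_\sigma h_\sigma\le\int w_-h_\sigma.\tag{7}$$

Choose a finite $\rho'>\rho$ with $R_+\ge\rho'$ on the support of $\chi$. For $z$ in that support and $x\notin\Omega_+$, we have $x\notin B(z+\rho'\nu(z),\rho')$. Therefore
$$|z+\rho\nu(z)-x|^2\ge\rho^2+(1-\rho/\rho')|x-z|^2.$$
Also $|z+\rho\nu(z)-x|\ge\rho+|\delta(x)|$. Combining the two,
$$|z+\rho\nu(z)-x|-\rho\ge c\min\{|x-z|^2,1\}+|\delta(x)|/2.\tag{8}$$
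Convexity gives $(b^p-\rho^p)/p\ge\theta(b-\rho)$ for all $b\ge0$. With (8) and the area bound in Appendix A.1, it follows that
$$h_\sigma\le Ce^{-c|\delta|/\varepsilon}\ \text{ on }\Omega_-,\qquad h_\sigma(y+\varepsilon\tau\nu(y))\le Ce^{\theta|\tau|}.\tag{9}$$
The second inequality uses (8) at $x=y$.

To find the limit of $h_\sigma$, let $\omega=y+\varepsilon\tau\nu(y)$. Write $\Gamma$ near $y$ as a graph over its tangent plane, with $z=y+\sqrt\varepsilon\,\xi+O(\varepsilon)$ for a fixed tangent vector $\xi$. By (5),
$$|z+\rho\nu(z)-\omega|^2=\rho^2+\varepsilon\big(|\xi|^2-\rho\,\mathrm{II}_y(\xi)-2\rho\tau\big)+o(\varepsilon).$$
Inequality (8) at $x=y$ provides a Gaussian dominating function in $\xi$, and shows that the rest of $\Gamma$ is negligible. Thus
$$h_\sigma(y+\varepsilon\tau\nu(y))\to\chi(y)D(y)e^{\theta\tau},$$
where
$$D(y):=\int\exp\left(-\tfrac12\rho^{p-2}\big(|\xi|^2-\rho\,\mathrm{II}_y(\xi)\big)\right)d\xi .$$
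The function $D$ is positive, finite, and continuous on $\{R_+>\rho\}$, and equals 1 if $d=1$. The limit is zero off the support of $\chi$.

*Step 3: The limiting constraint.* Divide (7) by $\varepsilon^2$. By (4) and (9), the right side converges to $\theta^{-2}\int_\Gamma\chi D\gamma$. On the left, restrict to $|\tau|\le M$, use the weak-$*$ convergence, and then let $M\to\infty$. We obtain
$$\int_\Gamma\chi D\gamma\left(\int|\tau|q(y,\tau)e^{\theta\tau}d\tau\right)dy\le\theta^{-2}\int_\Gamma\chi D\gamma\,dy .$$
As $\chi$ is arbitrary, the inner integral is at most $\theta^{-2}$ for almost every $y$ with $R_+(y)>\rho$.

Apply this to all rational $\rho$, and extend to all $\theta\in(0,R_+(y)^{p-1})$ by Fatou's lemma. Negative $\theta$ is symmetric. So $\limsup L(\sigma)/\varepsilon^2\le\mathcal L$.

### B.2. The Lower Bound

*Step 1: Construction.* Fix a compact $Y\subseteq\Gamma$ and $\eta\in(0,1)$. Define
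$$\hat k_\pm:=\eta\,(\lfloor k_\pm/\eta\rfloor-1)_+,\qquad \hat R_\pm:=1/\hat k_\pm .$$
These take finitely many values, and $\hat k_\pm\le k_\pm-\eta$ whenever $\hat k_\pm>0$.

For each value of $(\hat R_+^{p-1},\hat R_-^{p-1})$, choose an admissible function of bounded support whose value is within $\eta$ of $\Lambda$. This defines a measurable $q(y,\tau)$ that vanishes for $|\tau|>M$, for some $M$. Let
$$\psi:=(1-\eta)\,q(y,\tau)\,|w|\quad\text{at }y+\varepsilon\tau\nu(y),\quad y\in Y,\ |\tau|\le M,$$
and $\psi:=0$ elsewhere.

I will show that, for small $\sigma$, $\psi*g(s)\le w_-*g(s)$ for all $s$. The other constraint in (2) is symmetric.

Put $\theta_0:=1/(2M)$, and choose $M'\ge M$ with $(1+\theta_0M')e^{-\theta_0M'}\le\eta/4$. Consider the normal segment $\{y+t\nu(y):|t|\le\varepsilon M'\}$. Let $E_y(s)$ and $F_y(s)$ be the integrals over it of $\psi\,g(s-\cdot)$ and $w_-\,g(s-\cdot)$, including the Jacobian. Then
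$$\psi*g(s)=\int_YE_y(s)\,dy,\qquad w_-*g(s)\ge\int_YF_y(s)\,dy.$$
It therefore suffices to prove that every $(y,s)\in Y\times\mathbb R^d$ satisfies at least one of
$$E_y(s)\le(1-\eta/2)F_y(s),\tag{10}$$
$$E_y(s)\le Ce^{-c/\varepsilon}\,w_-*g(s).\tag{11}$$

If $\hat k_+(y)=0$, admissibility forces $q(y,\cdot)=0$ almost everywhere on $\tau>0$, and (10) is immediate. So assume $\hat k_+(y)>0$. Then $y$ belongs to the compact set $Y':=\{y\in Y:k_+(y)\ge\eta\}$.

*Step 2: Classifying signals.* Define the continuous functions
$$\Delta(y,s):=|s-y|-\operatorname{dist}(s,\Omega_-)\ge0,\qquad\theta(y,s):=|s-y|^{p-2}\,\nu(y)\cdot(s-y),$$
with $\theta(y,y):=0$.

If $\Delta(y,s)=0$, then $B(s,|s-y|)$ misses $\Omega_-$. So $s=y+\rho\nu(y)$ for some $\rho\in[0,R_+(y)]$. For $y\in Y'$, this implies
$$|s-y|<2/\eta,\qquad\theta>-\theta_0,\qquad\theta\,(k_+(y)-\eta)^{p-1}<1.\tag{12}$$
These are open conditions. By compactness, there is $\zeta>0$ such that (12) holds whenever $y\in Y'$, $|s-y|\le2/\eta$, and $\Delta<3\zeta$.

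In particular, $\Delta\ge3\zeta$ when $|s-y|=2/\eta$. As $\Delta(y,\cdot)$ is nondecreasing along rays from $y$, the same holds for larger $|s-y|$. Hence $\Delta<3\zeta$ implies (12) for every $s$.

*Step 3: If $\Delta\ge3\zeta$, then (11) holds.* Let $s'$ be the point of the segment $[y,s]$ at distance $\min\{|s-y|,2/\eta\}$ from $y$. Then $\Delta(y,s')\ge3\zeta$. Let $x$ be a point of $\overline{\Omega}_-$ nearest to $s'$. It satisfies $|s-x|\le|s-y|-3\zeta$ and $|x-y|\le4/\eta$.

The integral $\int_{B(x,\zeta)}w_-$ is continuous and positive in $x\in\overline\Omega_-$, so it is at least $c$ for all such $x$. Points of $B(x,\zeta)$ lie within $|s-y|-2\zeta$ of $s$. Points of the normal segment are at distance at least $|s-y|-\zeta$ from $s$. So $g(s-\cdot)$ on the segment is at most $e^{-\zeta^p/(p\varepsilon)}$ times its infimum on the ball. This gives (11).

*Step 4: If $\Delta<3\zeta$, then (10) holds.* By (12), $s-y$ is bounded and $-\theta_0<\theta<\hat R_+(y)^{p-1}$. The gradient of $|x|^p/p$ is uniformly continuous on bounded sets. Thus, uniformly over these $(y,s)$ and $|\tau|\le M'$,
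$$g(s-y-\varepsilon\tau\nu(y))=g(s-y)\,e^{\theta\tau}(1+o(1)).$$
Similarly, $|w|=\varepsilon|\tau|\gamma(y)(1+o(1))$ on the segment. So
$$\frac{E_y(s)}{F_y(s)}=(1-\eta)(1+o(1))\,\frac{\int|\tau|q(y,\tau)e^{\theta\tau}d\tau}{\int_0^{M'}\tau e^{-\theta\tau}d\tau}.$$

Let $\bar\theta:=\max\{\theta,\theta_0\}$. The numerator is at most $\bar\theta^{-2}$. This follows from admissibility if $\theta\ge\theta_0$, and from $e^{1/2}M^2<\theta_0^{-2}$ otherwise. The denominator is at least $(1-\eta/4)\bar\theta^{-2}$, by the choice of $M'$. Since $(1-\eta)/(1-\eta/4)<1-\eta/2$, inequality (10) follows.

*Step 5: Conclusion.* The profile $\psi$ is feasible for small $\sigma$, so
$$\liminf\frac{L(\sigma)}{\varepsilon^2}\ge(1-\eta)\int_Y\gamma\,\big[\Lambda(\hat R_+^{p-1},\hat R_-^{p-1})-\eta\big]\,dy .$$
As $\eta\to0$, we have $\hat R_\pm/R_\pm\to1$ where $R_\pm$ is finite, while $\hat R_\pm=\infty$ where it is not. By monotonicity and homogeneity of $\Lambda$, the integrand converges boundedly to $\gamma\,\Lambda(R_+^{p-1},R_-^{p-1})$. Letting $Y$ increase to $\Gamma$ completes the proof of Theorem 1. ∎

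### B.3. Proof of Corollary 1

Take a distribution of stationary beliefs that averages to the prior. Pool it by action as in Lemma 1, and let $\pi_a(\omega)$ be the probability of action $a$. For $b\ne a$, let $w^{ba}:=(u(b,\cdot)-u(a,\cdot))\mu_0$, where $u$ is the utility function.

Stationarity gives $(\pi_aw^{ba})*g\le0$. So $\psi^{ba}:=\pi_aw^{ba}_+$ satisfies both $\psi^{ba}*g\le w^{ba}_-*g$ and $\psi^{ba}\le w^{ba}_+$. It is therefore feasible in (2) for the pair $\{a,b\}$. Its integral is zero if $w^{ba}$ never changes sign, and at most $C\sigma^{2p}$ otherwise.

The total loss is at most $\sum_{a\ne b}\int\psi^{ba}$. KLLR's Theorem 3 now gives the result. ∎

## C. Equilibrium Losses

### C.1. A Lemma on Two-State Chains

The next lemma is a quantitative form of a familiar fact: one bit of memory cannot separate two hypotheses with bounded likelihood ratios. See Hellman and Cover (1970) and, for time-varying rules, Drakopoulos, Ozdaglar, and Tsitsiklis (2013).

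**Lemma 4.** *Let $P$ and $P'$ be laws of Markov chains $(a_1,\dots,a_m)$ on $\{0,1\}$, not necessarily time-homogeneous. Suppose their corresponding initial and transition probabilities are within a factor $K$ of each other. If $P(a_m=0)\ge2/5$, then $P'(a_m=0)\ge e^{-6K^2}/16$.*

**Proof.** Treat the initial distribution as a transition from a dummy variable $a_0$, with identical rows. Conditioning below means starting the chain from the stated value. Let
$$\lambda_n:=1-\big|P(a_n=0\mid a_{n-1}=0)-P(a_n=0\mid a_{n-1}=1)\big|,$$
so that $\lambda_1=1$.

Each row of the $n$th transition matrix of $P$ has an entry $x\le\lambda_n$. If $x'$ is the corresponding entry for $P'$, then $|x-x'|\le K\min\{x,x',1-x'\}$. Under $P'$, the second moment of the one-step likelihood ratio is therefore
$$1+\frac{(x-x')^2}{x'}+\frac{(x-x')^2}{1-x'}\le1+2K^2\lambda_n,$$
where $0/0:=0$.

Let $k$ be the largest index with $\sum_{n=k}^m\lambda_n\ge2$, or $k=1$ if there is none. Then $\sum_{n=k}^m\lambda_n\le3$. The two probabilities $P(a_m=0\mid a_{k-1}=i)$ differ by $\prod_{n=k}^m(1-\lambda_n)\le e^{-2}$. So both are at least $2/5-e^{-2}>1/4$.

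For each $i$, the likelihood ratio of the path $(a_k,\dots,a_m)$ has second moment at most $e^{6K^2}$. The Cauchy–Schwarz inequality gives $1/16\le e^{6K^2}P'(a_m=0\mid a_{k-1}=i)$. Now average over $i$. ∎

### C.2. Proof of Theorem 2

*Step 1: Choosing $m$.* Fix any equilibrium on $\mathcal N_m$, and let $\psi_n$ be agent $n$'s loss profile. By Lemma 1, $\ell_{n+1}=\ell_n-I(\psi_n)$ for $n<m$. So some $n<m$ has $I(\psi_n)\le\int|w|/(m-1)$.

Take $m:=\lceil e^{C_0/\varepsilon}\rceil$ for a large constant $C_0$. Lemma 3 then gives $\ell_m\le\ell_n\le C\varepsilon^2$.

*Step 2: The herd.* As $\Gamma$ is not a hyperplane, we may relabel the actions so that $R_+(y_0)<\infty$ for some $y_0\in\Gamma$.

For $n>m$, let $b_n(s)$ be the probability that agent $n$ takes action 1 after observing only zeros and signal $s$. Put $D_n(\omega):=\int b_n(s)g(s-\omega)ds$. Define
$$S_n(\omega):=\Pr(a_m=\dots=a_n=0\mid\omega),\qquad S:=\lim_nS_n=S_m\prod_{n>m}(1-D_n).$$
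Optimality gives $\int wS_{n-1}D_n\ge0$, so $\int wS\le\int wS_m$. Adding $\int w_-$ to both sides,
$$\int w_+S+\int w_-(1-S)\le\ell_m\le C\varepsilon^2.\tag{13}$$
Every agent $n\ge m$ has $\ell_n\ge\int w_+S$, and earlier agents have $\ell_n\ge\ell_m$. It remains to show that $\int w_+S\ge c\varepsilon^2$.

*Step 3: States at which the herd survives.* Every open half space with $y_0$ on its boundary meets $\Omega_-$, since otherwise $R_+(y_0)=\infty$. By compactness of the unit sphere, there are $\rho\in(0,1/2)$ and balls $V_1,\dots,V_J\subseteq\Omega_-$ such that
$$\max_j\ \xi\cdot(x_j-\omega)\ge\rho\quad\text{whenever }|\xi|=1,\ x_j\in V_j,\ |\omega-y_0|\le2\rho.\tag{14}$$
By (13), for small $\sigma$ we can choose $x_j\in V_j$ with $S(x_j)\ge1/2$.

Let $\Gamma_0:=\Gamma\cap B(y_0,\rho)$. Call $y\in\Gamma_0$ *good* if $S(y-\varepsilon\tau\nu(y))\ge1/2$ for a positive measure of $\tau\in(0,M]$. The other points contribute at least $cM^2\varepsilon^2$ times their area to $\int w_-(1-S)$, with $c$ independent of $M$. So we can fix $M$, independently of $\sigma$, such that the good points make up at least half of $\Gamma_0$.

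Take a good $y$ and a corresponding point $x=y-\varepsilon\tau\nu(y)$ with $S(x)\ge1/2$. Take any $\omega=y+\varepsilon\tau'\nu(y)$ with $\tau'\in(0,1]$. I will show that $S(\omega)\ge c$. Integrating over $y$ and $\tau'$ then gives $\int w_+S\ge c\varepsilon^2$.

*Step 4: Comparing likelihoods.* Choose a constant $H$ large enough for two properties.

- In either state $x$ or $\omega$, the probability that one of the first $m$ signals falls outside $B(y_0,H)$ tends to zero. This is possible because that probability is at most $Cm\exp(-(H-1)^p/(2p\varepsilon))$.
- Every $s\notin B(y_0,H)$ is at least as close to some $x_j$ as to $\omega$. This follows from (14) with $\xi=(s-\omega)/|s-\omega|$.

Since $|x-\omega|\le(M+1)\varepsilon$, the densities $g(s-x)$ and $g(s-\omega)$ are within a constant factor $K$ of each other on $B(y_0,H)$. Therefore
$$g(s-\omega)\le Kg(s-x)+\sum_jg(s-x_j)\qquad\text{for all }s.\tag{15}$$

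*Step 5: The herd starts at $\omega$.* Condition on the first $m$ signals lying in $B(y_0,H)$. They remain independent, and their conditional densities in states $x$ and $\omega$ are within a factor $2K$. So the first $m$ actions form Markov chains as in Lemma 4, with factor $2K$.

As $S_m(x)\ge1/2$, the conditional probability of $a_m=0$ in state $x$ is at least $2/5$. The lemma gives $S_m(\omega)\ge c$.

*Step 6: The herd survives at $\omega$.* This step compares sums of overturning probabilities across states, as do KLLR's Lemma SA.1 and Chen (2026). We have $S\le\exp(-\sum_nD_n)$, so $\sum_nD_n\le\log2$ at $x$ and at each $x_j$. By (15),
$$\sum_nD_n(\omega)\le(K+J)\log2.$$

Also $1-D_n(x)\ge1/2$, and in state $x$ a signal falls outside $B(y_0,H)$ with probability at most $1/4$. Hence $1-D_n(\omega)\ge1/(4K)$. Using $-\log(1-t)\le t/(1-t)$,
$$\prod_n(1-D_n(\omega))\ge2^{-4K(K+J)}.$$
With Step 5, this proves $S(\omega)\ge c$. The statement about $W$ follows from (1) and Theorem 1. ∎

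### C.3. Proof of Theorem 3

The upper bound follows from (1) and Theorem 1.

For the lower bound, put $\lambda:=|\omega|^2/(2\sigma^2)$ and $X:=|s|^2/(2\sigma^2)$. Let $f_j$ be the gamma density with shape $d/2+j$ and scale 1. As $2X$ is noncentral chi-square, $X$ has density
$$f(x\mid\lambda)=\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}f_j(x).$$
This family has the strict monotone likelihood ratio property (MLRP). Write $F(b\mid\lambda)$ for its distribution function, and $Q:=1-F$.

*Step 1: For each $b>0$, both $F(b\mid\lambda)$ and $Q(b\mid\lambda)$ are log-concave in $\lambda$.* This is known (see Finner and Roters, 1997), and a short proof follows.

Let $A_j:=\int_0^bf_j$ and $k:=d/2+j$. Then $A_j-A_{j+1}=f_{j+1}(b)$, and
$$\frac{A_j}{f_{j+1}(b)}=\int_0^1kt^{k-1}e^{b(1-t)}dt,\qquad\frac{1-A_j}{f_{j+1}(b)}=\int_1^\infty kt^{k-1}e^{b(1-t)}dt .$$
The first integral decreases in $k$ and the second increases. So both $A_{j+1}/A_j$ and $(1-A_{j+1})/(1-A_j)$ decrease in $j$.

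The logarithmic derivative of $\sum_jA_j\lambda^j/j!$ is the mean of $A_{j+1}/A_j$ under weights proportional to $A_j\lambda^j/j!$. These weights increase stochastically in $\lambda$, so the mean decreases. Thus $F$ is log-concave, and the same argument applies to $Q$.

*Step 2: Both $e^{-\lambda}F/f$ and $e^{-\lambda}Q/f$, evaluated at $b$, strictly decrease in $\lambda$.* The first claim follows from the MLRP.

For the second, let $f^+:=\sum_je^{-\lambda}\lambda^jf_{j+1}(b)/j!$. Then $\partial_\lambda Q=f^+$ and $\partial_\lambda f=f^+-f$, so
$$\partial_\lambda\log(e^{-\lambda}Q/f)=f^+\,(1/Q-1/f).$$
Because $d\ge2$, we have $\int_b^\infty f_j\ge f_j(b)$, strictly for $j\ge1$. Hence $Q>f$ for $\lambda>0$, and the derivative is negative.

*Step 3: An invariant.* I claim that the probability of any finite history is a positive, smooth, log-concave function $G(\lambda)$ that satisfies
$$\int w(\omega)\,G(\lambda)\,e^{-\lambda}\,d\omega>0.\tag{16}$$
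That is, the signal $s=0$ always leads to action 1. This parallels the absence of finite-time cascades under log-concavity in two-state models (Smith, Sørensen, and Tian, 2021).

For the empty history, $G=1$, and (16) holds for small $\sigma$ because $w(0)>0$.

Suppose the claim holds for some history. The function $(wG)*g$ is radial. At $s\ne0$ it has the sign of $\int wG\,f(X\mid\lambda)\,d\omega$. It is positive at $s=0$ and negative for large $|s|$. Since $w$ changes sign once in $\lambda$, the strict MLRP gives a unique cutoff $b\in(0,\infty)$, at which
$$\int wG\,f(b\mid\lambda)\,d\omega=0.\tag{17}$$

The two extended histories have probabilities $GF(b\mid\cdot)$ and $GQ(b\mid\cdot)$, which are log-concave by Step 1. The integrand in (17) changes sign once, from positive to negative. Multiplying it by a positive, strictly decreasing function of $\lambda$ therefore makes the integral positive. By Step 2, both extended histories satisfy (16).

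*Step 4: Comparing the two sides of the sphere.* Regard $G$ as a function of $t:=\lambda-R^2/(2\sigma^2)$. The image of the measure $|w|\,d\omega$ in this coordinate has density at most $C\sigma^4|t|$ for $t<0$. For $|t|\le2$, the density lies between $c\sigma^4|t|$ and $C\sigma^4|t|$. I claim that
$$\int_0^1tG\,dt\le C\int_{-2}^0|t|G\,dt,\tag{18}$$
with $C$ independent of the history.

If $(\log G)'(-1)\le2$, log-concavity gives $G(t)\le e^4G(t')$ for $t\in[0,1]$ and $t'\in[-1,0]$. This implies (18).

Otherwise, $G(t-i)\le e^{-2i}G(t)$ for $t\in[-2,-1]$ and all integers $i\ge1$ for which $t-i$ is in the domain. Summing over $i$,
$$\int_{t<0}|t|Ge^{-t}dt\le C\int_{-2}^0|t|G\,dt.$$
By (16) and the density bounds, the left side is at least $c\int_0^1tG\,dt$. So (18) holds again.

Finally, let $\pi_n(t)$ be the probability that agent $n$ takes action 1. Summing (18) over all histories of length $n$ that end in action 0 gives (18) with $1-\pi_n$ in place of $G$. Therefore
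$$\frac12=\int_0^1t\,\pi_n\,dt+\int_0^1t(1-\pi_n)\,dt\le\int_0^1t\,\pi_n\,dt+C\int_{-2}^0|t|(1-\pi_n)\,dt\le\frac{C\ell_n}{\sigma^4}.$$
Thus $\ell_n\ge c\sigma^4$ for every $n$. ∎
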